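# Tight Rates for Weighted Parameter Averaging of SVMs on Partitions of Fixed Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted parameter averaging (WPA), due to Das and Bhattacharya, trains an SVM on each of $M$ partitions of $L$ points and then minimizes the regularized hinge loss over the span of the local solutions. We study what is gained from more partitions when $L$ is fixed. Suppose that the data are i.i.d. in the unit ball, the local problems are solved exactly, and the regularization parameter $\lambda<1/2$ is fixed. Put $r=L-\lfloor 2\lambda L\rfloor$.

We show that WPA is consistent for every $L$. Its worst-case expected excess regularized risk is $\Theta(M^{-2/r})$ in every dimension $d\ge3$, provided that $r\ge7$, or that $r\ge3$ and $2\lambda L$ is not an integer. The centralized SVM attains $O(1/M)$. The lower bound uses three points in $\mathbb R^3$. It holds for every rule, linear or not, whose input is the local solutions and their scores on all training points, so WPA has the optimal rate among such rules. We also show that a single infinite-dimensional distribution forces this rate on WPA up to a factor $\log^2M$, and that weights restricted to the simplex can fail to converge at all.

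## 1 Introduction

When training data are spread over many machines, a cheap way to learn a classifier is to fit one model per machine and merge the models. A growing system often adds machines while the amount of data on each stays the same. It is then natural to ask whether a large number $M$ of partitions can make up for a small partition size $L$.

The simplest merge is parameter averaging (PA) [2, 3]. Under smoothness assumptions its mean squared error is $O(\frac1{ML}+\frac1{L^2})$ [4], and the second term is not reduced by adding machines. Shamir, Srebro and Zhang [5] give a strongly convex problem on which the error of PA does not vanish for any number of machines. Tepavčević et al. [6] characterize the effect of this bias for averages with deterministic weights that include a server's own estimate. Arjevani and Shamir [7] prove one-round lower bounds for quadratic objectives in terms of the bits communicated. Consistency for fixed $L$ is possible with specially designed messages, at a rate whose exponent depends on the dimension [8].

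Das and Bhattacharya [1] keep ordinary local SVMs and learn unconstrained weights for them from all the data. In their experiments this method, WPA, is much more accurate than PA when there are many partitions. Izbicki and Shelton [9] analyze a closely related estimator and obtain centralized rates under regularity assumptions, while Lu et al. [10] observe that its accuracy can degrade with many partitions. Risk bounds are also known for optimization over the span of random data points or random sketches [11, 12]. These results do not determine the worst-case rate of WPA. The bias lower bounds do not cover learnt weights, and a local SVM differs from a random sketch because it gives weight zero to some of its points.

In this paper we determine that rate. With $r=L-\lfloor2\lambda L\rfloor$, the worst-case expected excess regularized risk of WPA is

$$\Theta\big(M^{-2/r}\big).$$

This holds for i.i.d. data in the unit ball of dimension at least three, exact local solutions, and fixed $L$ and $\lambda<1/2$. We require $r\ge7$, or $r\ge3$ and $2\lambda L\notin\mathbb Z$ (Theorem 3.5). The upper bound is dimension-free. The lower bound applies to any method that uses the information available to the second stage of WPA, so changing that stage cannot improve the exponent. Informally, $r$ is the number of points that must lean in a direction, within one partition, before the local SVM is forced to follow them.

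Two further examples complete the picture. A single infinite-dimensional distribution, independent of $M$, forces the same exponent on WPA (Theorem 3.3). On a two-point distribution, every convex combination of local SVMs stays bounded away from the optimum (Theorem 3.4). Hence the step from the simplex weights of [2] to the free weights of [1] turns an inconsistent method into a consistent one.

## 2 Weighted Parameter Averaging with a Fixed Partition Size

We first fix notation and define the class of merging rules. Section 2.3 proves the upper bound for WPA.

### 2.1 Background

As in [1], the classifier is homogeneous, and an example $(x,y)$ enters only through $z=yx$. We assume that $z$ lies in the unit ball of $\mathbb R^d$ or of a separable Hilbert space. The regularized risk and its excess are

$$F(w)=\lambda\|w\|^2+\mathbb E(1-\langle w,z\rangle)_+,\qquad \Delta(w)=F(w)-F(w^*),$$

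where $w^*$ minimizes $F$. By strong convexity,

$$\Delta(w)\ge\lambda\|w-w^*\|^2. \tag{1}$$

The training set $S$ consists of $N=ML$ i.i.d. points, divided into consecutive partitions $S_1,\dots,S_M$ of size $L$. We write $F_S$ for the empirical version of $F$. Partition $m$ computes

$$\hat w_m=\arg\min_w\ \mu\|w\|^2+\frac1L\sum_{z\in S_m}(1-\langle w,z\rangle)_+ .$$

The method of [1] has $\mu=\lambda$. We allow any $\lambda,\mu\in(0,\frac12)$, so that the local problems can be tuned separately. Comparison with $w=0$ gives $\|\hat w_m\|^2\le1/\mu$. Define

$$C=\frac1{2\mu L},\qquad j=\lfloor2\mu L\rfloor,\qquad r=L-j .$$

Then $r\ge1$, $LC>1$ and $jC\le1<(j+1)C$.

For a finite multiset $T$, let $\hat w(T)$ minimize $\frac12\|w\|^2+C\sum_{z\in T}(1-\langle w,z\rangle)_+$. Thus $\hat w_m=\hat w(S_m)$. The optimality conditions say that $w=\hat w(T)$ if and only if there are multipliers $\alpha_z\in[0,C]$ with

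$$w=\sum_{z\in T}\alpha_z z,\qquad \alpha_z=C\ \text{ if }\langle w,z\rangle<1,\qquad \alpha_z=0\ \text{ if }\langle w,z\rangle>1. \tag{2}$$

We use the following case of a theorem of Sridharan, Shalev-Shwartz and Srebro [13, Theorem 1]. There is an absolute constant $c_0$ such that, for each $t>0$, with probability at least $1-e^{-t}$, all $w$ satisfy

$$\Delta(w)\le2\big(F_S(w)-F_S(w^*)\big)_++\frac{c_0(1+t)}{\lambda N}. \tag{3}$$

In particular, the centralized SVM, which minimizes $F_S$, has expected excess $O(\frac1{\lambda ML})$.

### 2.2 Merging rules

Let $V_m=\operatorname{span}\{\hat w_1,\dots,\hat w_m\}$, with $V_0=\{0\}$. WPA returns

$$w_{\rm WPA}=\arg\min_{w\in V_M}F_S(w).$$

This vector is determined by the local solutions and by the scores $\langle\hat w_m,z\rangle$, for all $m\le M$ and $z\in S$. We call any possibly randomized function of these quantities a *merging rule*. Its output need not lie in $V_M$, and its computation is unrestricted. Examples are PA, coordinatewise and geometric medians, and the ADMM algorithm DWPA of [1] run for any number of iterations.

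### 2.3 Bound on the excess risk of WPA

For a fixed vector $u$, define

$$\psi(u)=\mathbb E\langle u,z\rangle_+,\qquad \eta(u)=\mathbb E\langle u,\hat w_1\rangle^2 .$$

The first quantity bounds the hinge loss incurred by dropping the component $u$ from a classifier. The second measures how strongly the local solutions reveal that component. Lemmas 2.1 and 2.2 compare the two. Lemma 2.3 turns the comparison into a rate, and Theorem 2.4 accounts for learning the weights.

We call the following pairs $(b,\kappa)$ *admissible*:

- $(3,\frac1{8L})$, for every $\mu$;
- $(1,\,1-jC)$, when $2\mu L$ is not an integer.

In both cases $0<\kappa\le C$.

**Lemma 2.1.** *Let $u$ be a unit vector, $T$ a multiset of $L$ points, $\theta\ge0$ and $t\in(0,1]$.*

*(i) If $\langle u,z\rangle\ge\theta$ for all $z\in T$, then $\langle u,\hat w(T)\rangle\ge\theta$.*

*(ii) If $r$ points of $T$ satisfy $\langle u,z\rangle\ge t$ and the other $j$ satisfy $\langle u,z\rangle\ge-\theta$, then $\langle u,\hat w(T)\rangle\ge\kappa t^b-\theta$ for each admissible $(b,\kappa)$.*

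**Proof:** Write $w=\hat w(T)$ as in (2).

(i) If all multipliers equal $C$, their sum is $LC>1$. Otherwise some point has margin at least 1, and $\sum_z\alpha_z\ge\|w\|\ge1$. In either case $\langle u,w\rangle\ge\theta\sum_z\alpha_z\ge\theta$.

(ii) Let $a$ be the sum of the multipliers of the first $r$ points. Let $v$ be the contribution of the other $j$ points to $w$. Then

$$\|v\|\le jC\le1,\qquad\langle u,v\rangle\ge-\theta,\qquad\langle u,w\rangle\ge\langle u,v\rangle+at .$$

If $a\ge C$, the claim follows from $\kappa\le C$. Otherwise any point $z$ among the first $r$ has $\alpha_z<C$, so

$$1\le\langle w,z\rangle\le\langle v,z\rangle+a. \tag{4}$$

This gives $a\ge1-jC$, which proves the claim for $b=1$.

For $b=3$, the claim is immediate if $\langle u,v\rangle\ge t/2$. If not, then $\|z-v\|\ge t/2$, and hence

$$\langle v,z\rangle=\tfrac12\big(\|v\|^2+\|z\|^2-\|z-v\|^2\big)\le1-t^2/8 .$$

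Now (4) gives $a\ge t^2/8$, so $\langle u,w\rangle\ge t^3/8-\theta$. ∎

**Lemma 2.2.** *Let $(b,\kappa)$ be admissible, and let $s$ be a real number with $s\ge r$ and $s>2b$. Put*

$$K=\frac{s}{s-2b}\left(\frac{2^{L+2}}{\mu\kappa^2}\right)^{1/s}.$$

*Then every unit vector $u$ satisfies*

$$\psi(u)\le K\,(\mu\,\eta(u))^{1/s}. \tag{5}$$

**Proof:** Let $X=\langle u,z\rangle$ and $\pi(t)=\Pr(X\ge t)$. Let $\theta$ be the absolute value of a median of $X$. One of the events $X\ge\theta$ and $-X\ge\theta$ has probability at least $1/2$. Lemma 2.1(i), applied to $u$ or $-u$, therefore gives

$$\theta^2\le2^L\eta(u).$$

Also $\Pr(X\ge-\theta)\ge1/2$.

Fix $t\in(0,1]$. If $\kappa t^b\ge2\theta$, then Lemma 2.1(ii) gives

$$\eta(u)\ge2^{-j}\,\pi(t)^r\,(\kappa t^b/2)^2 .$$

If $\kappa t^b<2\theta$, then $\kappa^2t^{2b}\le4\theta^2\le2^{L+2}\eta(u)$. Since $\pi(t)^s\le\pi(t)^r\le1$, in both cases

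$$\pi(t)\le\left(\frac{2^{L+2}\eta(u)}{\kappa^2}\right)^{1/s}t^{-2b/s}.$$

Substituting this into $\psi(u)=\int_0^1\pi(t)\,dt$ proves (5). ∎

Let $u_m$ be the component of $w^*$ orthogonal to $V_m$. The idea of following this residual as random vectors are added is from Balcan, Blum and Vempala [14]. The recurrence below is of a kind standard in greedy approximation [15].

**Lemma 2.3.** *Let $\hat w_1,\hat w_2,\dots$ be i.i.d. vectors with $\|\hat w_m\|^2\le1/\mu$. Suppose that (5) holds for all unit vectors, for some $K$ and some $s\ge2$. Then there is a deterministic index $m\le M$ with*

$$\mathbb E\,\psi(u_m)\le\frac{K^2}{\lambda}M^{-2/s}.$$

**Proof:** We have $\|w^*-u_m\|^2=\|w^*\|^2-\|u_m\|^2$. Replacing $w^*$ by $w^*-u_m$ increases the hinge loss at $z$ by at most $\langle u_m,z\rangle_+$. Hence

$$\Delta(w^*-u_m)\le\psi(u_m)-\lambda\|u_m\|^2 . \tag{6}$$

Put $Y_m=2\lambda\|u_m\|^2$. Together, (1) and (6) give $Y_m\le\psi(u_m)$.

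The vector $w^*-u_m+\mu\langle u_m,\hat w_{m+1}\rangle\hat w_{m+1}$ lies in $V_{m+1}$. Using $\mu\|\hat w_{m+1}\|^2\le1$, we obtain

$$\|u_{m+1}\|^2\le\|u_m\|^2-\mu\langle u_m,\hat w_{m+1}\rangle^2 .$$

Let $\sigma=s/2\ge1$ and $\Gamma=K^2/(2\lambda)$. When $u_m\ne0$, apply (5) to $u_m/\|u_m\|$, which is independent of $\hat w_{m+1}$. This gives

$$\mathbb E[Y_m-Y_{m+1}\mid\hat w_1,\dots,\hat w_m]\ \ge\ \Gamma^{-\sigma}Y_m^{1-\sigma}\psi(u_m)^{2\sigma}\ \ge\ \Gamma^{-\sigma}\psi(u_m)^{1+\sigma}.$$

The inequality between the outer terms also holds when $u_m=0$.

Set $a_m=\mathbb EY_m/\Gamma$ and $d_m=\mathbb E\psi(u_m)/\Gamma$. By Jensen's inequality,

$$a_m-a_{m+1}\ge d_m^{1+\sigma}\ge a_m^{1+\sigma}. \tag{7}$$

As long as $a_{m+1}>0$, convexity of $x\mapsto x^{-\sigma}$ and (7) give $a_{m+1}^{-\sigma}\ge a_m^{-\sigma}+\sigma$. Thus $a_n\le n^{-1/\sigma}$ for all $n\ge1$.

Take $n=\lceil M/2\rceil$ and sum the first inequality of (7):

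$$\sum_{m=n}^{2n-1}d_m^{1+\sigma}\le a_n\le n^{-1/\sigma}.$$

Some index $m\le2n-1\le M$ therefore has $d_m\le n^{-1/\sigma}\le2M^{-2/s}$. Multiplying by $\Gamma$ finishes the proof. ∎

**Theorem 2.4.** *Let $s$ and $K$ be as in Lemma 2.2. For every distribution on the unit ball and every $M$,*

$$\mathbb E\,\Delta(w_{\rm WPA})\le\frac{2K^2}{\lambda}M^{-2/s}+\frac{c_1}{\lambda ML},$$

*where $c_1$ is an absolute constant.*

**Proof:** Let $\psi_S$ be the empirical version of $\psi$, and let

$$\zeta=\sup_{\|u\|\le1}\big(\psi_S(u)-\psi(u)\big)\ge0 .$$

Symmetrization and the contraction inequality give $\mathbb E\zeta\le2/\sqrt N$. Replacing one point changes $\zeta$ by at most $1/N$, so the Efron–Stein inequality gives $\operatorname{Var}\zeta\le1/(2N)$. Thus $\mathbb E\zeta^2\le5/N$.

Take $m$ from Lemma 2.3. Since $w^*-u_m\in V_M$, the empirical version of (6) yields

$$\begin{aligned}F_S(w_{\rm WPA})-F_S(w^*)&\le\psi_S(u_m)-\lambda\|u_m\|^2\\&\le\psi(u_m)+\zeta\|u_m\|-\lambda\|u_m\|^2\\&\le\psi(u_m)+\frac{\zeta^2}{4\lambda}.\end{aligned}$$

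Integrating the tail bound (3) now gives

$$\mathbb E\Delta(w_{\rm WPA})\le2\,\mathbb E\psi(u_m)+\frac{5/2+2c_0}{\lambda N},$$

and Lemma 2.3 completes the proof. ∎

The choice $b=3$, $s=\max\{r,7\}$ is always available. So for every fixed $L$, the expected excess of WPA tends to zero as $M\to\infty$, uniformly over distributions and dimensions.

## 3 Lower Bounds

All three lower bounds come from one family of distributions. Rare points in this family influence the population optimum, yet a local SVM ignores them unless its partition contains at least $r$ of them. We describe distributions of $z$. Labelled examples are obtained by drawing an independent uniform label $y$ and setting $x=yz$.

### 3.1 A toy dataset

Define

$$\varepsilon=\min\Big\{\frac12,\ 1-2\lambda,\ 1-\frac{2\mu L}{j+1}\Big\}>0,\qquad g=1-\varepsilon,\qquad\delta=\frac{\varepsilon^2}{16},\qquad G=(1+\delta)g .$$

Then $g\ge2\lambda$ and $(j+1)Cg\ge1$. Since $\delta\le\varepsilon/32$, we also have $1-G\ge31\varepsilon/32$.

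Let $e_1,e_2,f_1,f_2,\dots$ be orthonormal, and let $t_1,t_2,\ldots\ge0$ satisfy $\sum_it_i^2\le\varepsilon/2$. The data points are

$$\begin{aligned}A&=\sqrt g\,e_1,\\ B&=(1+\delta)\sqrt g\,e_1+\sqrt{\varepsilon/8}\;e_2,\\ H_i&=\sqrt g\,e_1+\sqrt{\varepsilon/2}\;e_2+\sum_{l\le i}t_lf_l\qquad(i\ge1).\end{aligned}$$

Let $H=\lim_iH_i$. All coordinates are nonnegative, $A$ and every $H_i$ are coordinatewise at most $H$, and $\|H\|\le1$. Moreover,

$$\langle A,B\rangle=G,\qquad\|B\|^2=(1+\delta)G+\frac\varepsilon8,\qquad\langle B,H\rangle=G+\frac\varepsilon4 .$$

It follows that $\langle B,H\rangle-\|B\|^2\ge3\varepsilon/32$. In particular $\|B\|^2\le\langle B,H\rangle\le\|B\|$, so $B$ is in the unit ball too.

The ratio $\rho=\langle B,H\rangle/\|B\|^2$ lies in $[1+3\varepsilon/32,\ 2]$. Therefore

$$g+\rho(1-G)=1-g\delta+(\rho-1)(1-G)\ge1-\frac{\varepsilon^2}{16}+\frac{93\,\varepsilon^2}{1024}\ge1. \tag{8}$$

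Choose masses $p_i\ge0$ with total $p\le\lambda\varepsilon/9$, and put $P_i=\sum_{l\ge i}p_l$. The distribution is

$$\Pr(H_i)=p_i,\qquad\Pr(A)=\frac{2\lambda}G-p,\qquad\Pr(B)=1-\frac{2\lambda}G .$$

These masses are nonnegative because $2\lambda\le G\le1$. When $\mu=\lambda$, the total mass $2\lambda/G$ of the points other than $B$ lies strictly between $j/L$ and $(j+1)/L$. No partition can reproduce this proportion, and the construction exploits that gap.

**Lemma 3.1.** *The following hold for this distribution.*

*(i) Every multiset $T$ of at least $j+1$ data points satisfies $\langle\hat w(T),H\rangle\ge1$.*

*(ii) Suppose a partition contains fewer than $r$ points from $\{H_i,H_{i+1},\dots\}$. Then deleting those points leaves its local solution unchanged, and that solution is orthogonal to $f_i$.*

*(iii) The population optimum is $w^*=\frac AG+\frac1{2\lambda}\sum_ip_i(H_i-A)$. In particular, $\langle w^*,f_i\rangle=\frac{t_iP_i}{2\lambda}$.*

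**Proof:** (i) Write $w=\hat w(T)$ as in (2), and suppose that $\langle w,H\rangle<1$. The coordinates of $w$ are nonnegative. Hence every point of $T$ other than $B$ has margin less than 1, and so has multiplier $C$.

Every data point $z$ satisfies $\langle z,H\rangle\ge g$. Thus

$$\sum_z\alpha_z<1/g\le(j+1)C .$$

This has two consequences. First, at most $j$ points of $T$ differ from $B$, so their multipliers sum to some $a\le jC\le1$. Second, some point of $T$ has multiplier below $C$. That point must be a copy of $B$, so $\langle w,B\rangle\ge1$.

Let $v=H-\rho B$. Then $\langle B,v\rangle=0$. Since $\rho\le2$, all coordinates of $v$ except the first are nonnegative. Each data point $z\ne B$ has the same first coordinate as $A$, so

$$\langle z,v\rangle\ge\langle A,v\rangle=g-\rho G .$$

The right side is negative and $a\le1$. Using (8),

$$\langle w,H\rangle=\rho\langle w,B\rangle+\langle w,v\rangle\ge\rho+a(g-\rho G)\ge g+\rho(1-G)\ge1,$$

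a contradiction.

(ii) Let $T$ be what remains after the deletion. It has at least $L-r+1=j+1$ points, and $\hat w(T)$ is orthogonal to $f_l$ for all $l\ge i$. By (i), every deleted point $H_l$ satisfies

$$\langle\hat w(T),H_l\rangle=\langle\hat w(T),H\rangle\ge1 .$$

Giving the deleted points multiplier zero verifies (2) for the whole partition.

(iii) Let $w$ be the stated vector. Then $2\lambda w=\mathbb E[z\,\mathbf 1\{z\ne B\}]$. We have $\langle w,B\rangle\ge\langle A,B\rangle/G=1$. For each data point $z\ne B$,

$$\langle w,z\rangle\le\langle w,H\rangle\le\frac1{1+\delta}+\frac{p\varepsilon}{2\lambda}\le1-\frac{\varepsilon^2}{16+\varepsilon^2}+\frac{\varepsilon^2}{18}<1 .$$

Hence $-z\,\mathbf 1\{z\ne B\}$ is a subgradient of the hinge loss at $w$ for every data point $z$. It follows that $0\in\partial F(w)$. ∎

### 3.2 Bounds for merging rules

**Theorem 3.2.** *For every $L$, $M$, $\lambda,\mu\in(0,\frac12)$ and every merging rule, there is a distribution on three points in the unit ball of $\mathbb R^3$ for which the output $w$ satisfies*

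$$\mathbb E\,\Delta(w)\ge\frac{\varepsilon}{16\lambda}\,\min\left\{\frac{\lambda^2\varepsilon^2}{81},\ \Big(2\tbinom LrM\Big)^{-2/r}\right\}.$$

**Proof:** Take

$$t_1=\sqrt{\varepsilon/2},\qquad p_1=p=\min\Big\{\frac{\lambda\varepsilon}9,\ \big(2\tbinom LrM\big)^{-1/r}\Big\},$$

and set all other $t_i$ and $p_i$ to zero. Call this distribution $D_+$, and let $D_-$ be its image under the reflection $f_1\mapsto-f_1$. Couple their samples by this reflection, and use the same internal randomness for the rule in both cases.

Let $E$ be the event that no partition contains $r$ or more copies of the rare point. By a union bound,

$$\Pr(E)\ge1-M\tbinom Lrp^r\ge\tfrac12 .$$

On $E$, Lemma 3.1(ii) shows that the local solutions are the same in both samples and are orthogonal to $f_1$. All scores therefore agree as well, and the rule returns the same vector $w$.

By Lemma 3.1(iii), the two population optima have $f_1$-coordinates $\pm x$, where $x=t_1p/(2\lambda)$. On $E$, inequality (1) bounds the average of the two excess risks from below by

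$$\frac\lambda2\Big[(\langle w,f_1\rangle-x)^2+(\langle w,f_1\rangle+x)^2\Big]\ge\lambda x^2=\frac{\varepsilon p^2}{8\lambda}.$$

So one of $D_+$ and $D_-$ has expected excess at least $\varepsilon p^2/(16\lambda)$. ∎

The distribution in Theorem 3.2 depends on $M$. For WPA in finite dimension this is unavoidable. By Lemma 2.2, a vector almost surely orthogonal to the local solution is almost surely orthogonal to the data. Thus, for a fixed distribution on $\mathbb R^d$, the space $V_M$ almost surely equals the span of the support for all large $M$, and WPA then coincides with the centralized SVM. In infinite dimension, as with kernel SVMs, the slow rate can persist.

**Theorem 3.3.** *For every $L$ and $\lambda,\mu\in(0,\frac12)$, there are a distribution on the unit ball of $\ell_2$ and a constant $c>0$ such that, for all $M\ge2$,*

$$\mathbb E\min_{w\in V_M}\Delta(w)\ge\frac{c\,M^{-2/r}}{\log^2M}.$$

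**Proof:** Take $t_i^2=\frac{\varepsilon}{2i(i+1)}$ and $p_i=2^{-i}\lambda\varepsilon/9$, so that $P_i=2^{1-i}\lambda\varepsilon/9$. Given $M$, put $q=(2\binom LrM)^{-1/r}$, and let $i$ be the least index with $P_i\le q$. Then $i=O(\log M)$ and $P_i\ge\min\{\lambda\varepsilon/9,\ q/2\}$.

With probability at least $1/2$, no partition contains $r$ points from $\{H_i,H_{i+1},\dots\}$. On this event $V_M$ is orthogonal to $f_i$, by Lemma 3.1(ii). By (1) and Lemma 3.1(iii), every $w\in V_M$ then has $\Delta(w)\ge t_i^2P_i^2/(4\lambda)$. This is the claimed bound. ∎

**Theorem 3.4.** *For every $L$ and $\lambda,\mu\in(0,\frac12)$, there is a distribution on two points in the unit ball of $\mathbb R^2$ with the following property. For every $M$ and every sample, each convex combination $w$ of the local solutions has $\Delta(w)\ge\lambda\varepsilon^4/289$.*

**Proof:** Set all $t_i$ and $p_i$ to zero. Since $L\ge j+1$, Lemma 3.1(i) gives $\langle\hat w_m,H\rangle\ge1$ for every $m$, and hence $\langle w,H\rangle\ge1$. On the other hand, $\langle w^*,H\rangle=1/(1+\delta)$. As $\|H\|\le1$,

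$$\|w-w^*\|\ge\frac\delta{1+\delta}\ge\frac{\varepsilon^2}{17}.$$

Now apply (1). ∎

### 3.3 Comparison of rates

**Theorem 3.5.** *Fix $L$, parameters $\lambda,\mu\in(0,\frac12)$ and a dimension $3\le d\le\infty$. Let $r=L-\lfloor2\mu L\rfloor$. Suppose that $r\ge7$, or that $r\ge3$ and $2\mu L$ is not an integer. Then, with suprema over distributions on the unit ball,*

$$\inf_{\text{merging rules}}\ \sup_D\ \mathbb E\,\Delta(w)=\Theta(M^{-2/r})\qquad\text{and}\qquad\sup_D\ \mathbb E\,\Delta(w_{\rm WPA})=\Theta(M^{-2/r}).$$

*The implied constants depend only on $L$, $\lambda$ and $\mu$.*

**Proof:** Apply Theorem 2.4 with $s=r$, using $b=3$ in the first case and $b=1$ in the second. WPA is a merging rule, and Theorem 3.2 bounds every merging rule from below. ∎

For weak regularization the two bounds also agree in their dependence on $\lambda$ and $L$. Let $L\ge3$ and $e^{-L}\le\lambda=\mu\le\frac1{4L}$. Then $r=L$ and $\varepsilon=\frac12$. With $(b,\kappa)=(1,1)$ and $s=L$, we have $K\le10\lambda^{-1/L}\le10e$. Theorems 2.4 and 3.2 give, for an absolute constant $c_2$ and all $M$,

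$$\frac1{32\lambda}\min\Big\{\frac{\lambda^2}{324},\ (2M)^{-2/L}\Big\}\ \le\ \sup_D\mathbb E\,\Delta(w_{\rm WPA})\ \le\ \frac{c_2}\lambda M^{-2/L}.$$

So the number of partitions needed to guarantee expected excess $\tau<\lambda/10368$ is

$$\left(\frac{\Theta(1)}{\lambda\tau}\right)^{L/2},$$

with absolute constants, both for WPA and for the best merging rule. The centralized SVM needs the data of only $O(\frac1{\lambda\tau L})$ partitions.

The exponent $2/r$ depends on the local parameter $\mu$, and it improves as the local problems are regularized more strongly. If $r\le2$ and $2\mu L$ is not an integer, Theorem 2.4 with $s=2+1/\ln(eM)$ gives $O(\log^2M/M)$. The slow rate comes from the zero multipliers in (2). Appendix A shows that local logistic regression, which has none, gives $O(1/M)$ for every fixed $L$, $\lambda$ and $\mu$.

## 4 Conclusion

For partitions of fixed size, freely learnt weights remove an error that no convex weights can remove. Under the conditions of Theorem 3.5 they do so at the rate $M^{-2/r}$, and no other use of the local SVMs and their scores has a better worst-case rate. Improving on WPA therefore requires changing what the machines compute or send.

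Our bounds concern the regularized hinge risk with exactly solved local problems. For weak regularization, the asymptotic rate in Theorem 3.2 sets in only when $M$ is at least exponential in $L$. Before that point the lower bound is constant in $M$, and we do not claim that it is tight. We have also not determined the rate when $2\mu L$ is an integer and $r\le6$, or the logarithmic factors when $r\le2$.

## Appendix A

**Theorem A.1.** *Suppose that the local problems use the loss $\ln(1+e^{-\langle w,z\rangle})$, while the second stage and $F$ still use the hinge loss. Then $\mathbb E\,\Delta(w_{\rm WPA})=O(1/M)$, with a constant depending only on $L$, $\lambda$ and $\mu$.*

**Proof:** Again $\|\hat w_m\|^2\le1/\mu$. Stationarity gives $\hat w_m=\sum_{z\in S_m}\alpha_zz$ with

$$\alpha_z=\frac C{1+e^{\langle\hat w_m,z\rangle}}\in[c,C],\qquad c=\frac C{1+e^{1/\sqrt\mu}} .$$

Fix a unit vector $u$, and define $X$, $\pi$ and $\theta$ as in Lemma 2.2. The median argument there now gives $c^2\theta^2\le2^L\eta(u)$.

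If one point of a partition has $X\ge t$ and the others have $X\ge-\theta$, then $\langle u,\hat w_m\rangle\ge ct-LC\theta$. When $ct\ge2LC\theta$, this yields $\eta(u)\ge2^{-L}\pi(t)(ct/2)^2$. Otherwise $t^2\le(2LC/c)^2\theta^2$. In both cases,

$$t^2\pi(t)\le Q\,\eta(u),\qquad Q=2^{L+2}(LC)^2/c^4 .$$

Therefore

$$\psi(u)\le\int_0^\infty\min\{1,\ Q\eta(u)/t^2\}\,dt=2\sqrt{Q\,\eta(u)}.$$

This is (5) with $s=2$ and $K=2\sqrt{Q/\mu}$. Lemma 2.3 and the proof of Theorem 2.4 now apply without change. ∎
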